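# Persistent Forgetting by C-Contractions and the Size of the Ranks It Requires

Claude

*Autonomous unpublished manuscript*

## Abstract

Forgetting a formula should leave beliefs about other atoms untouched. Beierle, Hahn, Howey, Kern-Isberner, and Sauerwald express this by persistence postulates and show that minimal c-contraction, their AGM-compliant forgetting operator for ranking functions, violates all of them. In this article, we investigate how far this failure can be repaired by choosing the prior ranking function and the selection strategy.

Every consistent belief set over $n$ atoms has a prior with ranks at most $2^{2^n-2}$ from which minimal c-contraction satisfies all four persistence postulates through arbitrarily many steps. On the reachable states, the operator satisfies 18 of their 22 postulates instead of 11.

Doubly exponential ranks are necessary if the belief set has $o(2^{n/2})$ models. For every selection strategy, unlimited Belief Persistence then requires a rank with $\Omega(2^n/\sqrt n)$ bits. By contrast, ranks 0 and 1 suffice for some belief sets with $O(n2^{n/2})$ models. For complete belief sets and $n\ge3$, the least maximal rank is exactly $n$ for one step and exactly $3\cdot2^{n-2}-1$ for two steps. It is $e^{(1/2+o(1))n^2}$ for three steps and $2^{\Theta(kn^2)}$ for $3\le k\le n$ steps.

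## 1 Introduction

Intentional forgetting has been studied from two directions. In AGM theory [1], an agent gives up a belief while changing its belief set as little as possible. In variable elimination, an agent discards some atoms and keeps what it believes about the others. An agent who gives up a belief may reasonably ask for both guarantees.

Beierle et al. [3] compare the two directions for Spohn's ranking functions [17], evaluating seven forgetting operators against 22 postulates. Among these are two new postulates. Belief Persistence (BP) protects the beliefs over the atoms that do not occur in the forgotten formula, and Epistemic Persistence (EP) protects the entire marginal ranking on these atoms. Marginalization satisfies both, but violates AGM postulates. Minimal c-contraction satisfies all AGM postulates, but violates every persistence postulate. The other classes of c-contractions considered in [3] violate persistence as well.

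These violations are established by counterexamples with particular priors. This leaves open whether an agent can avoid them by representing its beliefs with a better prior, or by selecting its c-contractions more carefully. For a single step, Hamming distance provides such a prior. The difficulty lies in iteration, because every posterior must again be a good prior, whichever formulas are forgotten.

We show that the repair is always possible, and we bound the size of the ranks that it needs. Our contributions are:

- A construction that turns any prior satisfying (BP) for one step into a prior satisfying (EP) under arbitrarily many minimal c-contractions, with the same beliefs and without losing a conditional belief (Proposition 5.1);
- An evaluation of all 22 postulates on the states reachable from these priors (Proposition 5.2);
- A doubly exponential lower bound on the ranks, valid for every selection strategy and all belief sets with $o(2^{n/2})$ models, where this number of models is optimal up to a factor $O(n)$ (Propositions 6.4 and 5.5);
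- For complete belief sets, the exact maximal rank needed for one and for two steps, and its bit length up to a constant factor for at most $n$ steps (Proposition 6.6 and Corollary 6.9).

For unlimited iteration, our upper and lower bounds on the bit length differ by a factor of order $\sqrt n$. We close this gap only for priors with complete beliefs that respect Hamming distance (Proposition 6.10).

Section 2 recalls the required notions, and Section 3 introduces persistence under iteration. Section 4 gives an overview of the bounds. The constructions follow in Section 5 and the lower bounds in Section 6. We discuss related work in Section 7 and conclude in Section 8.

## 2 Basics on Ranking Functions, C-Contractions, and Postulates

### 2.1 Worlds and Ranking Functions

Let $\Sigma$ be a signature of $n\ge2$ atoms and let $\Omega$ be its set of worlds. For $S\subseteq\Sigma$, we write $\mathcal L_S$ for the propositional language over $S$ and $\omega^S$ for the $S$-part of a world $\omega$. Worlds and their parts are also read as conjunctions of literals. For $M\subseteq\Omega$, let $M_{\downarrow S}=\{\omega^S\mid\omega\in M\}$. Hamming distance is denoted by $d$, and $d(\omega,M)=\min_{\mu\in M}d(\omega,\mu)$.

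A *splitting* is a partition $(S,T)$ of $\Sigma$ into two non-empty sets. The *row* of $\omega$ consists of the worlds with $S$-part $\omega^S$, and its *column* consists of those with $T$-part $\omega^T$. Row and column intersect only in $\omega$.

**Definition 2.1 (separation).** A splitting $(S,T)$ *separates* $\omega$ from $M\subseteq\Omega$ if every member of $M$ differs from $\omega$ both on $S$ and on $T$. Equivalently, $M$ meets neither the row nor the column of $\omega$.

A *ranking function*, or *OCF*, is a map $\kappa:\Omega\to\mathbb N$ for which $[\kappa]=\kappa^{-1}(0)$ is non-empty. The rank of a set of worlds is the least rank of its members, and the rank of a formula is the rank of its set of models. The marginal of $\kappa$ on $T$ is given by $\kappa_{\downarrow T}(\omega^T)=\kappa(\omega^T)$.

The *belief set* of $\kappa$ is the theory with model set $[\kappa]$. It is *complete* if $[\kappa]$ is a singleton. An OCF *accepts* the conditional $(B|A)$ if $\kappa(AB)<\kappa(A\overline B)$. We write $\kappa_1\cong\kappa_2$ if both accept the same conditionals. This holds exactly if they order the worlds in the same way.

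### 2.2 C-Contractions

As in [3], the formulas to be forgotten are contingent. Let $A$ be such a formula and let $X$ be the set of models of $\neg A$. A *c-contraction* of $\kappa$ by $A$ [3, 10] has the form

$$
(\kappa-A)(\omega)=
\begin{cases}
\kappa(\omega)-\kappa(X)&\text{if }\omega\in X,\\
\kappa(\omega)+s&\text{if }\omega\notin X,
\end{cases}
\tag{1}
$$

with an integer $s\ge-\kappa(A)$. In the notation of [3], $s=\gamma-\kappa(\overline A)$. A *selection strategy* chooses $s$ for every pair $(\kappa,A)$, and the resulting operator is a *strategic c-contraction*. We impose no condition on strategies.

The choice $s=0$ yields *minimal c-contraction*. Its result depends only on $\kappa$ and $X$, and we denote it by $\kappa\ominus X$. It never increases a rank.

The choice $s=-\kappa(A)$ yields *c-ignoration*. A c-ignoration by $A$ is a minimal c-contraction by $A$ or by $\neg A$, so our constructions of persistent priors apply to c-ignoration too.

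### 2.3 Postulates for Forgetting

We recall the postulates of [3] that we need in their semantic form, for a step from $\kappa$ to $\kappa'=\kappa-A$. The persistence postulates concern every splitting $(S,T)$ with $A\in\mathcal L_S$:

- **(EP)** $\kappa'_{\downarrow T}=\kappa_{\downarrow T}$.
- **(BP)** $[\kappa']_{\downarrow T}=[\kappa]_{\downarrow T}$.
- **(PP)** Every conditional over $T$ accepted by $\kappa$ is accepted by $\kappa'$.
- **(NP)** Every conditional over $T$ accepted by $\kappa'$ is accepted by $\kappa$.

Clearly, (EP) implies the other three.

Let $\mathsf{Sig}_{\min}(A)$ be the least set of atoms over which $A$ can be expressed. Let $C_A$ be the set of worlds that agree outside $\mathsf{Sig}_{\min}(A)$ with some member of $[\kappa]$. The remaining postulates are:

- **(wC$_\Sigma$)** $[\kappa']\subseteq C_A$.
- **(sC$_\Sigma$)** $[\kappa']\supseteq C_A$.
- **(CP$_\Sigma$)** $[\kappa']=C_A$.
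- **(W)** Every conditional accepted by $\kappa'$ is accepted by $\kappa$.
- **(wE)** If $[\kappa_1]=[\kappa_2]$, then $[\kappa_1-A]=[\kappa_2-A]$.
- **(E)** If $\kappa_1\cong\kappa_2$, then $\kappa_1-A\cong\kappa_2-A$.
- **(OI)** $(\kappa-A)-B\cong(\kappa-B)-A$.

**Proposition 2.2 ([3]).** *On the class of all OCFs, minimal c-contraction violates the eleven postulates above. It satisfies the other eleven postulates evaluated in [3]: the seven AGM postulates, Conjunctive Factoring, Belief Equivalence, Extensional Belief Equivalence, and Linear Equivalence.*

## 3 Persistence under Iterated Forgetting

We now regard persistence as a property of a prior together with an operator.

### 3.1 Persistent Priors

**Definition 3.1 ($k$-persistence).** Let $k\in\{1,2,\dots,\infty\}$ and let $\kappa$ be an OCF.

1. $\kappa$ is *$k$-persistent* for a strategic c-contraction if, in every sequence of at most $k$ applications of this operator starting at $\kappa$, every step satisfies (BP).
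2. $\kappa$ is *strongly $k$-persistent* if, in every sequence of at most $k$ minimal c-contractions starting at $\kappa$, every step satisfies (EP).

A state reached in $j<k$ steps from a $k$-persistent OCF is $(k-j)$-persistent for the same operator.

**Example 3.2.** Let $\Sigma=\{a,b,c\}$ and let $\kappa(\omega)$ be the number of negated atoms in $\omega$. This OCF is strongly 1-persistent by Lemma 3.4 below. Consider
$$\lambda=\kappa\ominus\{\overline a\,\overline b\,c,\ ab\overline c\}.$$
We have $[\lambda]=\{abc,ab\overline c\}$, so $a$ and $b$ are still believed. However, $\overline a\,\overline b\,c$ now has rank 1 and is a minimal model of $\overline a$. Forgetting $a$ in $\lambda$ therefore destroys the belief in $b$. Replacing the prior ranks $0,1,2,3$ by $0,1,3,5$ prevents this, although the order of the worlds stays the same.

### 3.2 Conditions for a Single Step

We call $\kappa$ *superadditive* if
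$$\kappa(\omega)\ge\kappa(\omega^S)+\kappa(\omega^T)\tag{2}$$
for every world $\omega$ and every splitting $(S,T)$. Inequality (2) is automatic if one summand is zero. Hence it only needs checking when $(S,T)$ separates $\omega$ from $[\kappa]$.

**Proposition 3.3.** *The following statements hold for every OCF $\kappa$:*

1. *$\kappa$ is strongly 1-persistent if and only if it is superadditive.*
2. *If $\kappa$ is 1-persistent for some strategic c-contraction and $(S,T)$ separates $\omega$ from $[\kappa]$, then $\kappa(\omega)>\kappa(\omega^S)$.*

*Proof.* [Statement 1.] Let $\kappa$ be superadditive and $A\in\mathcal L_S$. The set $X$ of models of $\neg A$ is a union of rows. For $\omega\in X$, we obtain
$$(\kappa\ominus X)(\omega)\ge\kappa(\omega)-\kappa(\omega^S)\ge\kappa(\omega^T).$$
So no column minimum decreases. None increases either, which gives (EP). Conversely, forgetting $\neg\omega^S$ assigns the rank $\kappa(\omega)-\kappa(\omega^S)$ to $\omega$. Under (EP), this rank is at least $\kappa(\omega^T)$.

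[Statement 2.] Suppose that $\kappa(\omega)=\kappa(\omega^S)$. By (1), every c-contraction by $\neg\omega^S\in\mathcal L_S$ assigns rank 0 to $\omega$. Since $\omega^T\notin[\kappa]_{\downarrow T}$, this violates (BP). ∎

**Lemma 3.4.** *Let $\varnothing\ne K\subseteq\Omega$. If $(S,T)$ separates $\omega$ from $K$, then there are $\omega'$ in the row and $\omega''$ in the column of $\omega$ that are both strictly closer to $K$ than $\omega$ and satisfy*
$$d(\omega',K)+d(\omega'',K)\le d(\omega,K).$$
*In particular, the OCF $d(\cdot,K)$ is strongly 1-persistent.*

*Proof.* Choose $\mu\in K$ nearest to $\omega$, and put $\omega'=\omega^S\mu^T$ and $\omega''=\mu^S\omega^T$. The distances $d(\omega',\mu)$ and $d(\omega'',\mu)$ are positive by separation, and their sum is $d(\omega,K)$. The last claim follows from Proposition 3.3(1). ∎

## 4 Rank Bounds: Overview

Let $\varnothing\ne K\subseteq\Omega$. Among the OCFs $\kappa$ with $[\kappa]=K$, we minimize the maximal rank in two ways:

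- $R_k(K)$ is the minimum over those that are $k$-persistent for *some* strategic c-contraction;
- $R_k^*(K)$ is the minimum over those that are strongly $k$-persistent.

We have $R_k(K)\le R_k^*(K)$. All lower bounds are proved for $R_k$ and all upper bounds for $R_k^*$, so each bound in Figure 1 applies to both.

| Steps | Belief set | Lower bound | Upper bound | Reference |
|---|---|---|---|---|
| $1$ | complete | $n$ | $n$ | 3.4, 6.6 |
| $2$ | complete, $n\ge3$ | $3\cdot2^{n-2}-1$ | $3\cdot2^{n-2}-1$ | 5.3, 6.6 |
| $3$ | complete | $e^{n^2/2-O(n\log n)}$ | $e^{n^2/2+O(n\log n)}$ | 6.9 |
| $3\le k\le n$ | complete | $2^{\Omega(kn^2)}$ | $2^{O(kn^2)}$ | 6.9 |
| $\infty$ | any with $o(2^{n/2})$ models | $2^{(1-o(1))\binom n{\lfloor n/2\rfloor}}$ | $2^{2^n-2}$ | 5.1, 6.4 |
| $\infty$ | some with $O(n2^{n/2})$ models | | $1$ | 5.5 |

*Figure 1: The maximal rank needed for persistent forgetting.*

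Whenever $K=\{\mu\}$, we identify a world with the set of atoms on which it differs from $\mu$. Then $\mu=\varnothing$ and $d(\omega,K)=|\omega|$. For this case, we will need the estimate
$$\sum_{j=0}^n\ln\binom nj=\frac{n^2}2+O(n\log n).\tag{3}$$
It follows from $\ln\binom nj=nH(j/n)+O(\log n)$, where the entropy function $H(x)=-x\ln x-(1-x)\ln(1-x)$ is unimodal and has integral $1/2$ over $[0,1]$.

## 5 Constructing Persistent Priors

By Proposition 3.3(1), an OCF is strongly $k$-persistent if every state reached from it by fewer than $k$ minimal c-contractions is superadditive. All constructions in this section rely on this observation.

### 5.1 Arbitrarily Many Steps

Persistence for one step can be made permanent by breaking ties and inserting empty layers.

**Proposition 5.1.** *Let $\kappa$ be 1-persistent for some strategic c-contraction. There is a strongly $\infty$-persistent OCF $\kappa^*$ that has the same belief set as $\kappa$, accepts every conditional accepted by $\kappa$, and has ranks at most $2^{2^n-2}$. In particular, for every non-empty $K\subseteq\Omega$,*
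$$R_\infty^*(K)\le2^{2^n-2}.$$

*Proof.* List the worlds outside $[\kappa]$ as $\omega_1,\dots,\omega_m$ in order of non-decreasing rank. Put $\kappa^*=0$ on $[\kappa]$ and $\kappa^*(\omega_j)=2^{j-1}$. Since $m\le2^n-1$, the ranks are bounded as claimed. Every strict comparison of $\kappa$ is retained, and hence so is every accepted conditional.

Call an OCF $\lambda$ *steep* if it vanishes on $[\kappa]$ and, for every $j$,
$$\lambda(\omega_j)=0\quad\text{or}\quad\lambda(\omega_j)>\sum_{i<j}\lambda(\omega_i).\tag{4}$$
The OCF $\kappa^*$ is steep.

[Minimal c-contraction preserves steepness.] If $\lambda(X)=0$, nothing changes. Otherwise, let $\omega_p$ be the first member of $X$ in the list. By (4), $\lambda(X)=\lambda(\omega_p)$. The world $\omega_p$ receives rank 0, and earlier worlds are unaffected. For $j>p$, the sum in (4) decreases by at least $\lambda(\omega_p)$, whereas the rank of $\omega_j$ decreases by at most this amount. Thus $\lambda\ominus X$ is steep, and
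$$[\lambda\ominus X]=[\lambda]\cup\{\omega_p\}.\tag{5}$$

[Steep OCFs are superadditive.] Let $(S,T)$ separate $\omega$ from $[\lambda]$. Then $\lambda(\omega)>0$, and $\omega$ is also separated from $[\kappa]$. Apply Proposition 3.3(2) to $\kappa$, with $(S,T)$ and with $(T,S)$. This yields $\omega'$ in the row and $\omega''$ in the column of $\omega$, both of smaller $\kappa$-rank than $\omega$. They are distinct and precede $\omega$ in the list. By (4),
$$\lambda(\omega)>\lambda(\omega')+\lambda(\omega'')\ge\lambda(\omega^S)+\lambda(\omega^T).$$

Hence $\kappa^*$ is strongly $\infty$-persistent. For the last claim, start with $\kappa=d(\cdot,K)$ and use Lemma 3.4. ∎

Besides persistence, the construction repairs three more entries in the evaluation of [3]. The remaining four cannot be repaired by any prior with two or more disbelieved worlds.

**Proposition 5.2.** *The following statements hold for minimal c-contraction:*

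1. *On the set of states reachable from an OCF $\kappa^*$ constructed as above, it satisfies all 22 postulates of [3] except possibly (W), (sC$_\Sigma$), (CP$_\Sigma$), and (OI).*
2. *It violates these four postulates at every OCF with at least two worlds of positive rank.*

*Proof.* Proposition 2.2 supplies eleven postulates, and Proposition 5.1 supplies (EP), (BP), (PP), and (NP).

[(wC$_\Sigma$) is satisfied.] If $\mathsf{Sig}_{\min}(A)=\Sigma$, then $C_A=\Omega$. Otherwise, replace $A$ by an equivalent formula over $\mathsf{Sig}_{\min}(A)$ and apply (BP).

[(wE) and (E) are satisfied.] Equivalent states have equal belief sets. By (5), steep states with equal belief sets have posteriors with equal belief sets. By (4), the order of the worlds in a steep state is determined by its belief set, so these posteriors are equivalent.

For Statement 2, choose distinct worlds $x,y$ with $0<\kappa(x)\le\kappa(y)$.

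[(W) is violated.] The conditional $(y|x\vee y)$ is accepted by $\kappa\ominus\{y\}$, but not by $\kappa$.

[(sC$_\Sigma$) and (CP$_\Sigma$) are violated.] We have $C_{\neg y}=\Omega$, but $x\notin[\kappa\ominus\{y\}]$.

[(OI) is violated.] The world $x$ has rank 0 in $(\kappa\ominus\{x,y\})\ominus\{y\}$ and positive rank in $(\kappa\ominus\{y\})\ominus\{x,y\}$. ∎

### 5.2 A Bounded Number of Steps

Lemma 3.4 gives $R_1^*(K)\le n$. For two steps, we generalize the ranks $0,1,3,5$ from Example 3.2.

**Proposition 5.3.** *If $K$ is a singleton and $n\ge3$, then $R_2^*(K)\le3\cdot2^{n-2}-1$.*

*Proof.* Put $\kappa(\omega)=2^{|\omega|}-1$ for $\omega\ne\Sigma$, and $\kappa(\Sigma)=3\cdot2^{n-2}-1$. We show that every $\lambda=\kappa\ominus X$ is superadditive. This includes $\lambda=\kappa$, which arises when $\varnothing\in X$.

Let $(S,T)$ separate $\omega$ from $[\lambda]$, and let $\ell=|\omega|$. Both $\omega\cap S$ and $\omega\cap T$ are non-empty, so
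$$\lambda(\omega^S)+\lambda(\omega^T)\le2^{|\omega\cap S|}+2^{|\omega\cap T|}-2\le2^{\ell-1}.$$
We have $\lambda(\omega)=\kappa(\omega)-\kappa(p)$ for some $p\in[\lambda]$, where $p=\varnothing$ if $\omega$ was not lowered. Since $\lambda(\omega)>0$, we have $|p|<\ell$. For $\ell<n$, this gives $\lambda(\omega)\ge2^{\ell-1}$. For $\ell=n$, separation forces $|p|\le n-2$, and again $\lambda(\omega)\ge2^{n-1}$. ∎

For more steps, we choose ranks that satisfy no short linear relation.

**Proposition 5.4.** *Let $3\le k<\infty$ and $\varnothing\ne K\subseteq\Omega$. Let $L_\ell=\{\omega\mid d(\omega,K)=\ell\}$, and let $r$ be the largest index with $L_r\ne\varnothing$. Then*
$$R_k^*(K)\le2^{k^2n}\prod_{\ell=1}^r|L_\ell|^{k-2}.$$

*Proof.* [Choice of the ranks.] Call a non-trivial integer linear combination *short* if it has at most $k-1$ non-zero coefficients, all of absolute value less than $2^{k-1}$. For every $m\ge1$, there are $m$ positive integers of size at most $2^{k^2-k}m^{k-2}$ of which no short combination vanishes.

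Indeed, choose the integers one at a time. A forbidden value for the next integer is determined by its own coefficient, which we may take to be positive, and by $k-2$ pairs consisting of an index and a possibly zero coefficient. So fewer than $2^{k-1}(2^km)^{k-2}\le2^{k^2-k}m^{k-2}$ values are forbidden.

For each $\ell\ge1$, choose such integers $u(\omega)$, $\omega\in L_\ell$. Let $M_0=1$ and $M_\ell=2^{k^2}|L_\ell|^{k-2}M_{\ell-1}$. Put $\kappa=0$ on $K$, and
$$\kappa(\omega)=2^kM_{\ell-1}u(\omega)\le M_\ell\qquad\text{for }\omega\in L_\ell.$$
The maximal rank is at most $M_r$, which is within the claimed bound.

[An invariant.] Consider a sequence of $j\le k-1$ minimal c-contractions, omitting steps that change nothing. In step $i$, choose a world $p_i$ of least current rank in the lowered set and call it a *pivot*. Its rank changes from a positive value to 0, so the pivots are distinct. We show by induction on $j$ that the resulting state $\lambda$ has the following properties for all $\ell\ge1$ and $\omega\in L_\ell$:

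- (a) $\lambda(\omega)=\kappa(\omega)+\sum_{i\le j}c_i\kappa(p_i)$ for integers $c_i$ with $\sum_i|c_i|\le2^j-1$, where $c_i=0$ if $p_i$ lies in a layer above $L_\ell$.
- (b) $\lambda(\omega)=0$ or $\lambda(\omega)\ge2M_{\ell-1}$.

Both hold for $j=0$. By (b) for the preceding state, a world of positive rank has a larger rank than all worlds in lower layers. Hence the new pivot lies in the lowest layer that meets the lowered set. Subtracting its expression (a) from that of each lowered world proves (a), since $(2^{j-1}-1)+2^{j-1}=2^j-1$.

For (b), assume $\lambda(\omega)>0$, so that $\omega$ is not a pivot. If all pivots lie in $L_\ell$, then $\lambda(\omega)$ is a positive multiple of $2^kM_{\ell-1}$. Otherwise, at most $k-2$ pivots lie in $L_\ell$. The terms of (a) from $L_\ell$ then form a short combination, so their sum is a non-zero multiple of $2^kM_{\ell-1}$. The other terms contribute at most $2^{k-1}M_{\ell-1}$ in absolute value. Therefore $\lambda(\omega)\ge2^{k-1}M_{\ell-1}$, which proves (b).

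[Superadditivity.] Let $(S,T)$ separate $\omega\in L_\ell$ from $[\lambda]\supseteq K$. By Lemma 3.4, both $\lambda(\omega^S)$ and $\lambda(\omega^T)$ are at most $M_{\ell-1}$. Now (2) follows from (b). ∎

### 5.3 Belief Sets with Many Models

For some belief sets, persistence holds regardless of the ranks. We use the standard probabilistic construction of universal sets, cf. Kleitman and Spencer [12].

**Proposition 5.5.** *There is a set $K$ of at most $n2^{\lfloor n/2\rfloor+1}$ worlds such that every OCF $\kappa$ with $K\subseteq[\kappa]$ is strongly $\infty$-persistent. In particular, $R_\infty^*(K)\le1$.*

*Proof.* Let $m=\lfloor n/2\rfloor$, and draw $2n2^m$ worlds independently and uniformly. The probability that some assignment to some $m$ atoms is extended by none of them is at most
$$\binom nm2^m(1-2^{-m})^{2n2^m}\le2^{3n/2}e^{-2n}<1.$$
So there is a set $K$ of the required size in which every assignment to at most $m$ atoms has an extension. One side of every splitting has at most $m$ atoms, and hence no world is separated from $K$. Thus every OCF vanishing on $K$ is superadditive. This class of OCFs is closed under minimal c-contraction. ∎

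## 6 Lower Bounds for Strategic C-Contractions

Throughout this section, we fix an arbitrary strategic c-contraction, and persistence refers to this operator. To *lower* a set $X$ means to contract by a formula whose countermodels are exactly the members of $X$.

### 6.1 From Persistence to Subset Sums

We first show that persistence leaves the strategy no choice for the contractions that we use.

**Lemma 6.1.** *Let $\lambda$ be 2-persistent, let $\mu\in[\lambda]$, and let $p,q$ be distinct worlds at distance at least 2 from $\mu$. Then lowering $\{p,q\}$ yields $\lambda\ominus\{p,q\}$.*

*Proof.* Let $\lambda'$ be the result. Since $\mu\notin\{p,q\}$, the parameter in (1) satisfies $s\ge0$. Suppose that $s>0$. Then $[\lambda']\subseteq\{p,q\}$, and $\mu$ has the least $\lambda'$-rank outside $\{p,q\}$.

Choose two atoms on which $p$ differs from $\mu$, and two on which $q$ differs from $\mu$. A graph with at most two edges is bipartite, so some splitting $(S,T)$ splits both pairs. It separates $\mu$ from $\{p,q\}$, and hence from $[\lambda']$. The row of $\mu$ avoids $p$ and $q$, so $\lambda'(\mu)=\lambda'(\mu^S)$. As $\lambda'$ is 1-persistent, this contradicts Proposition 3.3(2). ∎

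For the next two lemmas, let $\kappa$ be $k$-persistent, fix $\mu\in[\kappa]$, and put
$$U=\{\omega\mid\kappa(\omega)>0\text{ and }d(\omega,\mu)\ge2\}.$$
For a set $P$ of worlds, we write $\operatorname{sum}(P)=\sum_{p\in P}\kappa(p)$.

Lowering a pair subtracts the same amount from two ranks. By repeating this, two nearly equal sums of ranks can be cancelled against each other, leaving a small rank on a prescribed world.

**Lemma 6.2.** *Let $P,Q\subseteq U$ be disjoint, with $|P|+|Q|\le k$. Let $\omega\in P$, and let $(S,T)$ separate $\omega$ from $([\kappa]\cup P\cup Q)\setminus\{\omega\}$. If $\Delta=\operatorname{sum}(P)-\operatorname{sum}(Q)$ is positive, then $\Delta>\kappa(\omega^S)$.*

*Proof.* Suppose that $0<\Delta\le\kappa(\omega^S)$. As long as some $q\in Q$ has positive current rank, perform the following step. Choose $p\in P\setminus\{\omega\}$ of positive current rank if possible, and otherwise choose $p=\omega$. Then lower $\{p,q\}$.

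We claim that each step is a minimal c-contraction, keeps the difference of the two rank sums equal to $\Delta$, keeps the rank of $\omega$ positive, and gives rank 0 to a further member of $(P\cup Q)\setminus\{\omega\}$.

Assume this for the earlier steps. Since $\omega$ and $q$ still have positive rank, at most $|P|+|Q|-2\le k-2$ steps have been made. The current state is therefore 2-persistent, and Lemma 6.1 shows that the step is minimal. Both $p$ and $q$ lose the smaller of their ranks, so the difference of the sums is unchanged and one of them reaches 0. If $p=\omega$, then the rank of $\omega$ before the step equals $\Delta$ plus the current rank sum of $Q$. This exceeds the rank of $q$, so $\omega$ stays positive. The claim follows.

The process ends after at most $k-1$ steps, in a 1-persistent state $\lambda$ that vanishes on $Q$. Hence
$$0<\lambda(\omega)\le\Delta\le\kappa(\omega^S).$$
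The other worlds in the row of $\omega$ lie outside $P\cup Q$ and have kept their ranks. Thus $\lambda(\omega)=\lambda(\omega^S)$. But $(S,T)$ separates $\omega$ from $[\lambda]\subseteq([\kappa]\cup P\cup Q)\setminus\{\omega\}$, contradicting Proposition 3.3(2). ∎

Lemma 6.2 does not exclude exactly equal sums. These can be disturbed by one additional world of small rank.

**Lemma 6.3.** *Let $W\subseteq U$ and $\theta>0$. Suppose that for every $\omega\in W$ there are a splitting $(S,T)$ and a world $v\in U\setminus W$ such that*

1. *$(S,T)$ separates $\omega$ from $[\kappa]\cup\{v\}\cup(W\setminus\{\omega\})$, and*
2. *$\kappa(\omega^S)\ge\max\{\theta,\kappa(v)\}$.*

*Then $|\operatorname{sum}(P)-\operatorname{sum}(Q)|>\theta$ for all distinct $P,Q\subseteq W$ with $|P\mathbin\triangle Q|<k$.*

*Proof.* By removing common elements and by symmetry, we may assume that $P\cap Q=\varnothing$ and $\Delta=\operatorname{sum}(P)-\operatorname{sum}(Q)\ge0$. All ranks in $W$ are positive, so $P\ne\varnothing$. Choose $\omega\in P$ with its splitting $(S,T)$ and its world $v$.

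If $\Delta=0$, then Lemma 6.2, applied to $P\cup\{v\}$ and $Q$, gives $\kappa(v)>\kappa(\omega^S)$. This contradicts Condition 2. Hence $\Delta>0$, and Lemma 6.2 gives $\Delta>\kappa(\omega^S)\ge\theta$. ∎

### 6.2 Arbitrarily Many Steps

We now need a large set of worlds, each of which can be separated from all the others and from the belief set. A Hamming sphere with a suitable centre provides one.

**Proposition 6.4.** *Let $\varnothing\ne K\subseteq\Omega$, $m=\lfloor n/2\rfloor$, and $\delta=(|K|+n+1)2^{1-m}$. If $\delta<1$, then*
$$\log_2R_\infty(K)\ge(1-\delta)\binom nm-n.$$
*In particular, if $|K|=o(2^{n/2})$, then*
$$\log_2R_\infty(K)\ge\Bigl(\sqrt{2/\pi}-o(1)\Bigr)\frac{2^n}{\sqrt n}.$$

*Proof.* Let $\kappa$ be $\infty$-persistent, with $[\kappa]=K$ and maximal rank $R$. Fix $\mu\in K$ and define $U$ as above. Its complement has at most $|K|+n<2^n$ elements. Let $v$ be a world of least rank in $U$, and put $M=(\Omega\setminus U)\cup\{v\}$. Then $K\subseteq M$ and $|M|\le|K|+n+1$.

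Choose a world $z$ uniformly at random. For each $m$-element set $S\subseteq\Sigma$, let $z_S$ arise from $z$ by flipping the atoms in $S$. If $S'\ne S$ is another such set, then $z_S$ and $z_{S'}$ differ on the non-empty sets $S\setminus S'$ and $S'\setminus S$. Thus $(S,\Sigma\setminus S)$ separates $z_S$ from all the other worlds $z_{S'}$.

Each $z_S$ is uniformly distributed. The probability that $(S,\Sigma\setminus S)$ fails to separate it from $M$ is therefore at most
$$|M|\bigl(2^{-m}+2^{-(n-m)}\bigr)\le\delta.$$
Hence, for some $z$, the set $W$ of those $z_S$ that are separated from $M$ by $(S,\Sigma\setminus S)$ has size $w\ge(1-\delta)\binom nm>0$.

For $\omega=z_S\in W$, the whole row of $\omega$ lies in $U\setminus\{v\}$. Consequently, $W\subseteq U\setminus\{v\}$ and $\kappa(\omega^S)\ge\kappa(v)\ge1$. Lemma 6.3 applies with $\theta=1$. The $2^w$ subset sums of $W$ lie in $[0,wR]$ and differ pairwise by more than 1. So $wR\ge2^w$, and $\log_2R\ge w-n$. The last claim follows from Stirling's formula. ∎

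### 6.3 Complete Belief Sets: One and Two Steps

For the rest of this section, $K$ is a singleton, and worlds are subsets of $\Sigma$ as in Section 4.

**Lemma 6.5.** *Let $\kappa$ be 1-persistent with $[\kappa]=\{\varnothing\}$. Then $\tau\subsetneq\omega$ implies $\kappa(\tau)<\kappa(\omega)$. In particular, $\kappa(\omega^S)$ is the rank of the world $\omega\cap S$.*

*Proof.* It suffices to compare $\omega$ with $\omega\setminus\{i\}$ for $i\in\omega$. The case $\omega=\{i\}$ is immediate. Otherwise, $(\Sigma\setminus\{i\},\{i\})$ separates $\omega$ from $[\kappa]$, and the row of $\omega$ is $\{\omega,\omega\setminus\{i\}\}$. Now apply Proposition 3.3(2). ∎

**Proposition 6.6.** *The following statements hold if $K$ is a singleton:*

1. $R_1(K)=R_1^*(K)=n$.
2. $R_2(K)=R_2^*(K)=3\cdot2^{n-2}-1$ *for $n\ge3$.*

*Proof.* Statement 1 follows from Lemmas 3.4 and 6.5. In view of Proposition 5.3, only the lower bound in Statement 2 remains. Let $\kappa$ be 2-persistent with $[\kappa]=\{\varnothing\}$.

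[Lowering $\{p,\omega\}$ is minimal if $0<\kappa(p)<\kappa(\omega)$.] Otherwise $s>0$ in (1), and the result is a 1-persistent OCF whose only world of rank 0 is $p$. Fix $j\in p$. By Lemma 6.5, applied with centre $p$, this OCF ranks $\tau\cup\{j\}$ below $\tau$ for every $\tau$ with $j\notin\tau$. The prior orders each of these pairs the other way. There are $2^{n-1}\ge4$ such pairs, and they are disjoint. So one of them avoids $\{p,\omega\}$, and by (1) its order cannot have changed. This is a contradiction.

[An inequality.] Let $\tau\ne\varnothing$, $i\notin\tau$, and $\omega=\tau\cup\{i\}$. Let $p\ne\tau$ satisfy $0<\kappa(p)\le\kappa(\tau)$ and $p\setminus\tau\ne\{i\}$. We claim that
$$\kappa(\omega)\ge\kappa(\tau)+\kappa(p)+1.\tag{6}$$
By Lemma 6.5, $p\not\supseteq\tau$. Hence $(\tau,\Sigma\setminus\tau)$ separates $\omega$ from $\{\varnothing,p\}$. These two are the worlds of rank 0 in the 1-persistent state $\kappa\ominus\{p,\omega\}$. By Proposition 3.3(2), the new rank $\kappa(\omega)-\kappa(p)$ of $\omega$ exceeds the rank of some other world in its row. All these other worlds contain $\tau$ and have kept their ranks, which proves (6).

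[Induction over the layers.] Suppose that $\tau$ and $p$ are distinct $\ell$-element sets with $\kappa(\tau)\ge\kappa(p)\ge2^\ell-1$. Such sets exist for $\ell=1$. At most one $i\notin\tau$ satisfies $p\setminus\tau=\{i\}$. By (6), at least $n-\ell-1$ sets $\tau\cup\{i\}$ therefore have rank at least $2^{\ell+1}-1$.

For $\ell\le n-3$, this gives two sets with which to continue. For $\ell=n-2$, it gives sets $\tau\subset\tau'$ of sizes $n-2$ and $n-1$, with ranks at least $2^{n-2}-1$ and $2^{n-1}-1$. Finally, apply (6) with $\tau'$ in place of $\tau$ and $\tau$ in place of $p$. This yields $\kappa(\Sigma)\ge3\cdot2^{n-2}-1$. ∎

### 6.4 Complete Belief Sets: Three and More Steps

In Proposition 6.4, we only used that subset sums are distinct. For complete belief sets, the gaps between sums in one layer are as large as ranks in the preceding layer. The contributions of the layers can therefore be multiplied.

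For $i\in\Sigma$ and $4\le\ell\le n$, put
$$W_{i,\ell}=\{\omega\mid i\in\omega,\ |\omega|=\ell\},\qquad m_\ell=|W_{i,\ell}|=\binom{n-1}{\ell-1}.$$

**Lemma 6.7.** *Let $\kappa$ be $k$-persistent with $[\kappa]=\{\varnothing\}$. Let $W\subseteq W_{i,\ell}$ and $\theta>0$, with $\kappa(\omega\setminus\{i\})\ge\theta$ for all $\omega\in W$. Then $|\operatorname{sum}(P)-\operatorname{sum}(Q)|>\theta$ for all distinct $P,Q\subseteq W$ with $|P\mathbin\triangle Q|<k$.*

*Proof.* We verify the hypotheses of Lemma 6.3. For $\omega\in W$, take $S=\omega\setminus\{i\}$ and $T=\Sigma\setminus S$, and let $v$ be a two-element subset of $S$. Then $v\in U\setminus W$.

Since $|S|\ge3$, both $\varnothing$ and $v$ differ from $\omega$ on $S$. They also differ from it at $i\in T$. Any other $\omega'\in W$ differs from $\omega$ on the non-empty sets $\omega\setminus\omega'\subseteq S$ and $\omega'\setminus\omega\subseteq T$. Finally, Lemma 6.5 gives $\kappa(\omega^S)=\kappa(\omega\setminus\{i\})\ge\max\{\theta,\kappa(v)\}$. ∎

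**Proposition 6.8.** *Let $K$ be a singleton, $n\ge4$, and $3\le k<\infty$. Then, with an absolute implied constant,*
$$\ln R_k(K)\ge\Bigl\lfloor\frac{k-1}2\Bigr\rfloor\Bigl(\frac{n^2}2-O\bigl(n\log(kn)\bigr)\Bigr).$$

*Proof.* Let $\kappa$ be $k$-persistent, with $[\kappa]=\{\varnothing\}$ and maximal rank $R$. Put $h=\lfloor(k-1)/2\rfloor$ and $b=\lfloor\log_2R\rfloor+1$. If $b>hn^2$, then $\ln R\ge hn^2\ln2$ and we are done. So assume $b\le hn^2$.

[Small ratios are rare.] Fix $i$, $\ell\ge4$, and $r>0$. We claim that
$$\bigl|\{\omega\in W_{i,\ell}\mid\kappa(\omega)\le r\,\kappa(\omega\setminus\{i\})\}\bigr|<2hb\,r^{1/h}.\tag{7}$$
Divide the set on the left into $b$ classes, according to the power of two $\theta$ with $\theta\le\kappa(\omega\setminus\{i\})<2\theta$. It suffices to show that a class of size $w\ge1$ satisfies $w<2h\,r^{1/h}$.

By Lemma 6.5, the existence of such a class implies $r>1$, which settles the case $w<h$. If $w\ge h$, the sums of the $h$-element subsets of the class lie in the open interval $(\theta,2hr\theta)$. Since $2h<k$, they differ pairwise by more than $\theta$, by Lemma 6.7. Therefore
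$$(w/h)^h\le\binom wh<2hr\le2^hr.$$
This proves (7).

[Some chain avoids all small ratios.] Put
$$r_\ell=\Bigl(\frac{m_\ell}{2hbn}\Bigr)^h.$$
Add the atoms in uniformly random order to obtain a chain $\varnothing=\omega_0\subset\omega_1\subset\dots\subset\omega_n=\Sigma$. Given that the $\ell$-th atom is $i$, the set $\omega_\ell$ is uniformly distributed on $W_{i,\ell}$. By (7), the event $\kappa(\omega_\ell)\le r_\ell\,\kappa(\omega_{\ell-1})$ has probability less than $1/n$. Hence some chain avoids these events for all $\ell=4,\dots,n$. As $\kappa(\omega_3)\ge1$, we obtain
$$\ln R\ge\sum_{\ell=4}^n\ln r_\ell\ge h\Bigl(\sum_{\ell=4}^n\ln m_\ell-n\ln(2h^2n^3)\Bigr).$$
By (3), the sum of the $\ln m_\ell$ is $n^2/2+O(n\log n)$, which completes the proof. ∎

**Corollary 6.9.** *The following statements hold for singletons $K$ as $n\to\infty$:*

1. *Both $\ln R_3(K)$ and $\ln R_3^*(K)$ equal $n^2/2+O(n\log n)$.*
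2. *Both $R_k(K)$ and $R_k^*(K)$ equal $2^{\Theta(kn^2)}$, uniformly for $3\le k\le n$.*

*Proof.* Proposition 5.4 and (3) give
$$\ln R_k^*(K)\le(k-2)\bigl(n^2/2+O(n\log n)\bigr)+k^2n.$$
Combine this with Proposition 6.8. ∎

Proposition 6.8 also limits priors with short ranks. For a fixed integer $c\ge1$ and large $n$, an OCF with complete beliefs whose ranks have at most $n^c$ bits is not $n^c$-persistent for any selection strategy.

Finally, we return to unlimited iteration. Among priors that respect Hamming distance, the bit length in Proposition 5.1 is optimal up to a factor $4+o(1)$.

**Proposition 6.10.** *Let $n\ge4$, and let $\kappa$ be $\infty$-persistent with $[\kappa]=\{\varnothing\}$. Suppose that $|\omega|<|\omega'|$ implies $\kappa(\omega)\le\kappa(\omega')$. Then the maximal rank $R$ of $\kappa$ satisfies $\log_2R\ge2^{n-2}-n^2$.*

*Proof.* Let $M_\ell$ be the largest rank of an $\ell$-element set. For $\ell\ge4$, apply Lemma 6.7 to $W_{i,\ell}$ with $\theta=M_{\ell-2}$. This gives $m_\ell M_\ell>(2^{m_\ell}-1)M_{\ell-2}$. Since $m_\ell\le2^{n-1}$, we obtain $M_\ell/M_{\ell-2}\ge2^{m_\ell-n}$. Multiplying over $\ell=4,\dots,n$ yields
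$$2\log_2R\ge\sum_{\ell=4}^n(m_\ell-n)\ge2^{n-1}-2n^2.\qquad∎$$

## 7 Related Work and Discussion

The closest work is that of Beierle et al. [3], from which we take the operators and the postulates. Their counterexamples show that c-contractions violate persistence at particular priors. Proposition 6.4 strengthens this for belief sets with $o(2^{n/2})$ models: a violation can be reached under every strategy and from every prior whose ranks stay below a doubly exponential bound. Proposition 5.1 shows that some bound on the ranks is necessary for such a statement.

Relevance in belief change goes back to Parikh's axiom (P) [13]. Conflicts between (P) and iterated revision were found by Peppas, Fotinopoulos, and Seremetaki [14]. Aravanis, Peppas, and Williams [2] extended them and showed that (P) is inconsistent with the Darwiche–Pearl postulates and with Spohn's conditionalization. These are qualitative results on revision. Haldimann, Kern-Isberner, and Beierle [8] study syntax splitting postulates for iterated contraction, including c-contractions.

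Both (P) and the postulates in [8] presuppose that the belief set or the epistemic state decomposes along the splitting. The postulates (BP) and (EP) apply to every splitting. Our lower bounds use this additional strength, and we do not claim them for the syntax splitting postulates.

The single-step arguments are close to known ones. The prior in Lemma 3.4 is Dalal's [6]. Its compatibility with (P) and the inclusion condition in Lemma 6.5 have counterparts for revision in the work of Peppas, Williams, Chopra, and Foo [15].

Hild and Spohn [9] show that iterated contraction reveals numerical information about ranks, and Kern-Isberner, Hahn, Haldimann, and Beierle [11] study the effect of empty layers on revision. Our results quantify how many empty layers persistence demands. On the steep OCFs of Section 5.1, minimal c-contraction acts on the order of the worlds as natural contraction, cf. [16]. An agent could therefore reproduce this behaviour by storing only an order. The lower bounds concern its realization by the rank arithmetic (1), and do not apply to arbitrary representations of epistemic states.

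Several combinatorial ingredients are classical. Condition (4) describes superincreasing sequences, which also underlie big-stepped probabilities [4]. The final count in Proposition 6.4 is the elementary bound for distinct subset sums, cf. Erdős [7]. Constant-weight words are a basic example in the theory of witness sets [5], and we use that each has two disjoint witnesses.

## 8 Conclusions and Future Work

Minimal c-contraction can satisfy the AGM postulates and the persistence postulates together, for every consistent initial belief set and through arbitrarily many steps, provided that the prior is chosen suitably. For belief sets with $o(2^{n/2})$ models, this requires doubly exponential ranks, and no selection strategy avoids them. For complete belief sets, the ranks needed are linear in $n$ for one step, exponential for two steps, and $2^{\Theta(kn^2)}$ for $3\le k\le n$ steps.

Two quantitative questions remain open for complete belief sets. First, $\log_2R_\infty(K)$ lies between $\Omega(2^n/\sqrt n)$ and $2^n$, and we do not know whether priors that disregard Hamming distance can achieve $o(2^n)$. Second, for fixed $k\ge4$, our bounds place $\ln R_k(K)/n^2$ asymptotically between $\frac12\lfloor\frac{k-1}2\rfloor$ and $\frac{k-2}2$, without determining the constant.

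## References

[1] C. E. Alchourrón, P. Gärdenfors, D. Makinson. On the logic of theory change: Partial meet contraction and revision functions. *Journal of Symbolic Logic* 50 (1985) 510–530.

[2] T. Aravanis, P. Peppas, M.-A. Williams. Incompatibilities between iterated and relevance-sensitive belief revision. *Journal of Artificial Intelligence Research* 69 (2020) 85–108.

[3] C. Beierle, A. Hahn, D. Howey, G. Kern-Isberner, K. Sauerwald. A general framework of epistemic forgetting and its instantiation by ranking functions. arXiv preprint, August 2025.

[4] S. Benferhat, D. Dubois, H. Prade. Possibilistic and standard probabilistic semantics of conditional knowledge bases. *Journal of Logic and Computation* 9 (1999) 873–895.

[5] G. Cohen, H. Randriam, G. Zémor. Witness sets. In *Coding Theory and Applications (ICMCTA 2008)*, Springer, 2008.

[6] M. Dalal. Investigations into a theory of knowledge base revision: Preliminary report. In *Proceedings of AAAI 1988*, 475–479.

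[7] P. Erdős. Problems and results in additive number theory. In *Colloque sur la Théorie des Nombres, Bruxelles 1955*, 1956, 127–137.

[8] J. Haldimann, G. Kern-Isberner, C. Beierle. Syntax splitting for iterated contractions. In *Proceedings of KR 2020*.

[9] M. Hild, W. Spohn. The measurement of ranks and the laws of iterated contraction. *Artificial Intelligence* 172 (2008) 1195–1218.

[10] G. Kern-Isberner, T. Bock, K. Sauerwald, C. Beierle. Iterated contraction of propositions and conditionals under the principle of conditional preservation. In *Proceedings of GCAI 2017*.

[11] G. Kern-Isberner, A. Hahn, J. Haldimann, C. Beierle. Total preorders vs ranking functions under belief revision – the dynamics of empty layers. In *Proceedings of KR 2024*.

[12] D. J. Kleitman, J. Spencer. Families of $k$-independent sets. *Discrete Mathematics* 6 (1973) 255–262.

[13] R. Parikh. Beliefs, belief revision, and splitting languages. In *Logic, Language and Computation*, vol. 2, CSLI Publications, 1999, 266–278.

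[14] P. Peppas, A. M. Fotinopoulos, S. Seremetaki. Conflicts between relevance-sensitive and iterated belief revision. In *Proceedings of ECAI 2008*.

[15] P. Peppas, M.-A. Williams, S. Chopra, N. Foo. Relevance in belief revision. *Artificial Intelligence* 229 (2015) 126–138.

[16] R. Ramachandran, A. C. Nayak, M. A. Orgun. Three approaches to iterated belief contraction. *Journal of Philosophical Logic* 41 (2012) 115–142.

[17] W. Spohn. Ordinal conditional functions: A dynamic theory of epistemic states. In *Causation in Decision, Belief Change, and Statistics*, vol. II, Kluwer, 1988, 105–134.
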